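\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{array}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathop{\mathbb{P}}\nolimits}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\iF}{\mathcal{F}}
\newcommand{\iN}{\mathcal{N}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[Baum--Katz type theorems in arbitrary Banach spaces]{Baum--Katz type theorems for martingales in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

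\begin{abstract}
Let $B$ be a separable real Banach space of dimension at least two. Consider the $B$-valued martingale difference sequences which satisfy a uniform moment bound of at least linear growth, or are weakly mean dominated, or are identically distributed with a given symmetric law. For each class we give a necessary and sufficient condition for the convergence of the Baum--Katz series with parameters $0<r<2$ and $p\geq \max\{r,1\}$ throughout the class; if $p=1$, we assume an $L\log L$ moment in the last two cases. No smoothness of $B$ is required. The condition is the convergence of a series whose terms are obtained by optimizing the modulus of smoothness over equivalent norms. It follows from upper and lower tail estimates with constants independent of $B$. If $r$ is less than the smoothness index $s$ of $B$, then the critical moment exponent is $\max\{p,s(p-r)/(s-r)\}$, and we characterize the spaces in which the lower order term found by Balka and T\'om\'acs for real variables is still the exact threshold.
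\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related results}
Let $(B,\|\cdot\|)$ be a separable real Banach space and let $\{X_n\}_{n\geq 1}$ be a $B$-valued martingale difference sequence (MDS). Put $S_n=\sum_{i=1}^n X_i$ and $M_n=\max_{1\leq i\leq n}\|S_i\|$. We study the assertion
\begin{equation}\label{M}
\sum_{n=1}^\infty n^{p/r-2}\P(M_n>\eps n^{1/r})<\infty \quad\text{for all } \eps>0 \tag{M}
\end{equation}
together with its consequence
\begin{equation}\label{S}
\sum_{n=1}^\infty n^{p/r-2}\P(\|S_n\|>\eps n^{1/r})<\infty \quad\text{for all } \eps>0. \tag{S}
\end{equation}
Throughout the paper $0<r<2$ and $p\geq\max\{r,1\}$. This is the range where the geometry of $B$ can matter. The series always converge if $p<r$, they diverge for random signs if $p\geq r\geq 2$, and for $r\leq p<1$ the triangle inequality already gives the sharp moment condition, see \cite{BT}.

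For centered i.i.d.\ real variables \eqref{S} is equivalent to $\E|X_1|^p<\infty$ by the theorem of Baum and Katz \cite{BK}. If $r=1$, this remains true for i.i.d.\ vectors in every $B$, see Jain \cite{J}. Martingales may need more than $p$ moments, as was shown by Lesigne and Voln\'y \cite{LV} and by Miao, Yang, and Stoica \cite{MYS}. The exact condition on the real line is due to Balka and T\'om\'acs \cite{BT}. From now on $f\colon[0,\infty)\to(0,\infty)$ denotes a non-decreasing function, and the relevant property of $f$ is
\begin{equation}\label{D}
\sum_{n=1}^\infty \frac{1}{f(2^n)}<\infty. \tag{D}
\end{equation}

\begin{theorem}[Balka--T\'om\'acs]\label{t:BT}
Consider one of the following classes:
\begin{enumerate}[(i)]
\item real martingale difference sequences, with $q=\max\{p,2(p-r)/(2-r)\}$,
\item arbitrary real sequences, with $r<1$ and $q=\max\{p,(p-r)/(1-r)\}$.
\end{enumerate}
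The bound $\sup_n\E(|X_n|^qf(|X_n|))<\infty$ implies \eqref{M} for all sequences in the class if and only if $f$ satisfies \eqref{D}.
\end{theorem}

The second part is also a theorem about martingales. Indeed, let $Y_n$ be arbitrary integrable real variables, let $\zeta_n$ be independent random signs, independent of the $Y_n$, and let $\{e_n\}$ be the standard basis of $\ell_1$. Then $X_n=\zeta_nY_ne_n$ is an MDS with $\|S_n\|=\sum_{i\leq n}|Y_i|$. So Theorem~\ref{t:BT} gives the exact threshold for the two spaces $\R$ and $\ell_1$. We will find it for all other spaces.

\begin{definition}
The \emph{modulus of smoothness} of a norm $N$ is the function
\[t\mapsto\sup\left\{\frac{N(z+v)+N(z-v)}2-1:\ N(z)=1,\ N(v)\leq t\right\}.\]
For $1\leq a\leq2$ the space $B$ is \emph{$a$-smoothable} if some equivalent norm has modulus of smoothness $O(t^a)$. Every space is $1$-smoothable. The supremum of these numbers $a$ is the \emph{smoothness index} $s(B)$.
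\end{definition}

The next theorem is from \cite{P}. Garling \cite{Ga} extended its first part from powers to suitable Orlicz functions.

\begin{theorem}[Pisier]\label{t:P}
Let $1<a\leq 2$. The space $B$ is $a$-smoothable if and only if $\E\|S_n\|^a\leq C\sum_{i\leq n}\E\|X_i\|^a$ for some constant $C$, all $n$, and every MDS. Moreover, $B$ is superreflexive if and only if $s(B)>1$.
\end{theorem}

The connection between smoothness and strong laws for martingales goes back to Hoffmann-J{\o}rgensen and Pisier \cite{HP} and Woyczy\'nski \cite{W}. Dedecker and Merlev\`ede \cite{DM} and Giraudo \cite{Gi} proved Baum--Katz type theorems in $a$-smoothable spaces. For example, \cite[Theorem~2.4]{Gi} contains the following.

\begin{theorem}[Giraudo]
Let $B$ be $2$-smoothable and let $1\leq r<2<p$. If the norms of an MDS are identically distributed with a finite moment of order $2(p-r)/(2-r)$, then \eqref{M} holds.
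\end{theorem}

For tail inequalities in $2$-smooth spaces see Pinelis \cite{Pi} and Mollenhauer and Fiedler \cite{MF}. These rates and inequalities start from one norm with a modulus of power type. Since the supremum defining $s(B)$ need not be attained, in a general space this approach loses a power of $n$, which hides lower order terms such as $f$. It also ignores the directions in which the law of $X_n$ is concentrated.

Finally, we recall the strong law of Elton \cite{El}.

\begin{theorem}[Elton]\label{t:El}
If a real MDS is identically distributed and $\E(|X_1|\log^+|X_1|)<\infty$, then $S_n/n\to0$ almost surely.
\end{theorem}

\subsection{The results of the paper}
From now on we assume $\dim B\geq2$; for conditions on the norms $\|X_n\|$ the real line behaves as $\R^2$. Fix a number $K\geq2$, for instance $K=2$, and let $\iN$ be the set of norms $N$ on $B$ with $N\leq\|\cdot\|\leq KN$. For $N\in\iN$, $v\in B$, and $t\geq0$ define
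\[\sigma_N(v)=\sup_{N(z)=1}\frac{N(z+v)+N(z-v)}{2}-1,\qquad \rho_N(t)=\sup_{\|v\|\leq t}\sigma_N(v).\]
The modulus of smoothness of $N$ at $t$ lies between $\rho_N(t)$ and $\rho_N(Kt)$, and $\sigma_N$ is its directional version. We also put
\[h_n(y)=(n\min\{y,2\}-1)^+.\]
We consider three hypotheses, and attach a function $G_n(x)$, $x>0$, to each of them. The objects $\Phi$, $\xi$, and $X$ are fixed, while the finite constant $L$ may depend on the sequence.

\smallskip
\noindent(UM) \emph{Uniform moment bound.} Let $\Phi\colon[0,\infty)\to[0,\infty)$ be such that $\Phi(0)=0$ and $\Phi(t)/t$ is positive and non-decreasing for $t>0$. We assume $\E\Phi(\|X_n\|)\leq L$ for all $n$, and set
\[G_n(x)=\inf_{N\in\iN}\ \sup_{t>0}\frac{h_n(\rho_N(t))}{\Phi(tx)}.\]

\noindent(WMD) \emph{Weak mean domination.} Let $\xi\geq0$ be integrable. We assume that $\frac1n\sum_{i=1}^n\P(\|X_i\|>t)\leq L\P(\xi>t)$ for all $n$ and $t>0$, and set
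\[G_n(x)=\inf_{N\in\iN}\E h_n(\rho_N(\xi/x)).\]

\noindent(ID) \emph{Identical distribution.} Let $X$ be a symmetric, integrable random vector in $B$. We assume that each $X_n$ has the law of $X$. Here we write $\xi=\|X\|$ and $L=1$, and set
\[G_n(x)=\inf_{N\in\iN}\E h_n(\sigma_N(X/x)).\]

Note that the norm may be chosen anew for each $n$ and $x$. Our main result is the following.

\begin{theorem}\label{t:main}
Fix one of the hypotheses \textup{(UM)}, \textup{(WMD)}, \textup{(ID)}. If $p=1$, then in the last two cases assume also that $\E(\xi\log^+\xi)<\infty$. The following are equivalent:
\begin{enumerate}[(i)]
\item \eqref{M} holds for every $B$-valued MDS satisfying the hypothesis,
\item \eqref{S} holds for every $B$-valued MDS satisfying the hypothesis,
\item $\sum_{n=1}^\infty n^{p/r-2}G_n(\eps n^{1/r})<\infty$ for all $\eps>0$.
\end{enumerate}
If $p=r$, then they are also equivalent to
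\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item $n^{-1/r}S_n\to0$ almost surely for every such MDS.
\end{enumerate}
\end{theorem}

In particular, (iii) does not depend on $K$. The theorem rests on estimates valid for all $n$ and $x$. Let $T_n(x)$ be the supremum of $\P(M_n>x)$ over the $B$-valued martingale difference sequences of length $n$ which satisfy the chosen hypothesis with $L=1$. Let $R_n(x)$ be the same supremum over real sequences, where (ID) is replaced by (WMD) with $\xi=\|X\|$.

\begin{theorem}\label{t:tail}
Fix one of the three hypotheses, and let $n\geq1$ and $x>0$.
\begin{enumerate}[(i)]
\item We have $T_n(9Kx)\leq G_n(x)+R_n(x)$.
\item There is an MDS of symmetric vectors $X_1,\dots,X_n$ which satisfies the hypothesis with $L=1$ and
\[\P(\|S_n\|>x/4000)\geq\tfrac1{32}\min\{G_n(x),1\}.\]
Under \textup{(WMD)} each $\|X_i\|$ can be given the law of $\xi$.
\item Under \textup{(UM)} assume that $\Phi(t)/t^m$ is non-increasing for some $m\geq2$, and let $n\geq25K^2$. Then $T_n(x)$ and $\min\{G_n(x),1\}$ agree up to factors depending only on $m$ and $K$.
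\end{enumerate}
\end{theorem}

Under (UM) and (WMD) clearly $T_n\geq R_n$. In these cases, up to numerical constants in the level and in the probability, the largest possible tail in $B$ is therefore the largest real tail plus $\min\{G_n,1\}$.

We now make the criterion explicit. Let $\gamma_n$ be the least constant such that every $B$-valued MDS satisfies
\[\E\|S_n\|^2\leq\frac{\gamma_n^2}{n}\sum_{i=1}^n\E\|X_i\|^2.\]

\begin{theorem}\label{t:exp}
Let $s=s(B)$. If $r\geq s$, then \eqref{S} fails for some MDS with $\|X_n\|=1$ for all $n$. Now let $r<s$ and
\[q=\max\left\{p,\frac{s(p-r)}{s-r}\right\}.\]
\begin{enumerate}[(i)]
\item If $q'>q$, then every MDS with $\sup_n\E\|X_n\|^{q'}<\infty$ satisfies \eqref{M}.
\item If $f$ violates \eqref{D}, then \eqref{S} fails for some MDS with
\begin{equation}\label{eq:mom}
\sup_{n\geq1}\E(\|X_n\|^qf(\|X_n\|))<\infty.
\end{equation}
\item Say that \eqref{D} is \emph{exact} if \eqref{eq:mom} implies \eqref{M} for every MDS and every $f$ satisfying \eqref{D}. For $p<s$ it is always exact. For $p=s$ it is exact if and only if $B$ is $s$-smoothable. For $p>s$ it is exact if and only if $\gamma_n=O(n^{1/s})$.
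\end{enumerate}
\end{theorem}

The spaces $\R^2$ and $\ell_1$ give back the two parts of Theorem~\ref{t:BT}. In the Hsu--Robbins case $r=1$, $p=2$ the critical exponent is $s/(s-1)$ whenever $s>1$, and the condition known from the real line is sufficient precisely in the $2$-smoothable spaces. Remark~\ref{r:ex} gives spaces where \eqref{D} is not exact. For moments of order at least two the threshold in any space depends only on the sequence $\gamma_n$.

\begin{corollary}\label{c:gamma}
Under \textup{(UM)} assume that $\Phi(t)/t^2$ is non-decreasing. Then \eqref{M} holds for every MDS satisfying \textup{(UM)} if and only if
\[\sum_{n=1}^\infty\frac{n^{p/r-2}}{\Phi(\eps n^{1/r}/\gamma_n)}<\infty\quad\text{for all }\eps>0.\]
\end{corollary}

\begin{corollary}\label{c:wmd}
Let $s=s(B)$, and assume that $B$ is $s$-smoothable, $r<s$, and $p>1$. Let $q$ be as above. Then \eqref{M} holds for every MDS satisfying \textup{(WMD)} if and only if $\E\xi^q<\infty$ in the case $p\neq s$, and $\E(\xi^s\log^+\xi)<\infty$ in the case $p=s$.
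\end{corollary}

\begin{table}[!h]
\caption{Thresholds for martingale difference sequences when $r<s=s(B)$. The last column assumes that $p>1$ and $B$ is $s$-smoothable.}
\setlength{\extrarowheight}{3pt}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Exponent $q$ & \eqref{D} is exact & Condition for (WMD)\\
\hline
$p<s$ & $p$ & always & $\E\xi^p<\infty$\\
\hline
$p=s$ & $s$ & iff $B$ is $s$-smoothable & $\E(\xi^s\log^+\xi)<\infty$\\
\hline
$p>s$ & $s(p-r)/(s-r)$ & iff $\gamma_n=O(n^{1/s})$ & $\E\xi^q<\infty$\\
\hline
\end{tabular}
\end{table}

The strong law for integrable i.i.d.\ vectors holds in every separable Banach space. The case (ID) of Theorem~\ref{t:main} shows that Theorem~\ref{t:El} behaves differently.

\begin{corollary}\label{c:El}
The following are equivalent:
\begin{enumerate}[(i)]
\item $B$ is superreflexive,
\item $S_n/n\to0$ almost surely for every identically distributed MDS such that $\E(\|X_1\|\log^+\|X_1\|)<\infty$,
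\item $S_n/n\to0$ almost surely for every bounded, identically distributed MDS.
\end{enumerate}
\end{corollary}

Symmetry of $X$ is used only for the necessity of our condition. The sequences that we construct are not stationary. So the following is not settled here.

\begin{problem}
Find the analogue of Theorem~\ref{t:main} for a centered law which is not symmetric, and for stationary ergodic martingale differences with a given law in $B$.
\end{problem}

The main new step is the alternative in Lemmas~\ref{l:alt} and~\ref{l:shift}: either a martingale with the prescribed one-step distributions travels far, or there is an equivalent norm which prevents this. The modulus is not given in advance. It is produced by a separation argument, and so it is adapted to the distributions and to $n$. Several other ingredients are known. Constructing a norm from a supremum over martingales is the method of Pisier \cite{P}, also used in \cite{Ga}. Pathwise comparisons with a real martingale, as in Lemma~\ref{l:path}, were developed by Rakhlin and Sridharan \cite{RS}. Counterexamples which run a martingale only on a rare event appear in \cite{LV,MYS,BT}. Lemma~\ref{l:merge} and the use of submultiplicativity adapt arguments from \cite{P}. In spaces with a given modulus of power type, the sufficiency statements above are close to those of \cite{DM,Gi}.

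Section~\ref{s:pre} fixes the notation, and Section~\ref{s:tl} contains the lemmas on norms and the alternative. Theorem~\ref{t:tail} is proved in Section~\ref{s:tail} and Theorem~\ref{t:main} in Section~\ref{s:BK}. Section~\ref{s:geo} treats Theorem~\ref{t:exp} and the three corollaries.

\section{Preliminaries}\label{s:pre}

Bochner integrable vectors $X_1,X_2,\dots$ form an MDS if they are adapted to a filtration $\{\iF_n\}_{n\geq0}$ and $\E(X_n\,|\,\iF_{n-1})=0$. The probability space is not fixed, and $\iF_0$ need not be trivial. We put $S_0=0$. A \emph{random sign} is uniform on $\{-1,1\}$, and $I(A)$ is the indicator of $A$. We write $y\lesssim z$ if $y\leq Cz$ with a constant $C$ depending only on the data fixed at that point. For a real sequence $Y_1,\dots,Y_n$ let $M_n^Y=\max_{k\leq n}|Y_1+\dots+Y_k|$.

The first fact follows from Cauchy's condensation test, see \cite[Fact~2.1]{BT}.

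\begin{fact}\label{f:cond}
For any $\eps,c>0$ condition \eqref{D} is equivalent to $\sum_{n}1/(nf(\eps n^c))<\infty$.
\end{fact}

\begin{fact}\label{f:second}
Let $k\geq1$ be an integer. If $\frac12(g(j+1)+g(j-1))\leq g(j)+\lambda$ for all integers $j$ with $|j|<k$, then $\frac12(g(k)+g(-k))\leq g(0)+k^2\lambda$.
\end{fact}

To see this, add the inequalities with weights $k-|j|$.

\begin{fact}\label{f:sym}
Let $t>0$.
\begin{enumerate}[(i)]
\item If $Z,Z'$ are independent random vectors and one of them is symmetric, then $\P(\|Z+Z'\|>t)\geq\frac12\P(\|Z\|>t)$.
\item If $X_1,\dots,X_n$ are i.i.d.\ symmetric vectors and $\P(\|X_1\|>t)\geq\theta/(8n)$ with $0<\theta\leq1$, then $\P(\|S_n\|>t)\geq\theta/32$.
\end{enumerate}
\end{fact}

In (i) the variables $\|Z+Z'\|$ and $\|Z-Z'\|$ have the same law, and their sum is at least $2\|Z\|$. Part (ii) follows from L\'evy's inequality $\P(\max_i\|X_i\|>t)\leq2\P(\|S_n\|>t)$, see \cite[Proposition~2.3]{LT}, and from $1-e^{-\theta/8}\geq\theta/16$.

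The inequalities of Doob and Burkholder \cite{B}, combined with H\"older's inequality, give the following.

\begin{fact}\label{f:DB}
For $m\geq2$ there is a constant $C_m$ such that every real MDS satisfies $\E(M_n^Y)^m\leq C_mn^{m/2-1}\sum_{i=1}^n\E|Y_i|^m$. We may take $C_2=4$.
\end{fact}

\section{Technical lemmas}\label{s:tl}

Let $N\in\iN$. It is immediate from the definition that $\sigma_N$ is convex, even, and $1$-Lipschitz, and that
\begin{equation}\label{eq:basic}
(N(v)-1)^+\leq\sigma_N(v)\leq\|v\|.
\end{equation}
In particular $\sigma_N(0)=0$, so $x\sigma_N(v/x)$ is non-increasing in $x>0$. It also follows that $\rho_N(t)=\sup_{\|v\|=t}\sigma_N(v)$, and that $\rho_N$ is convex, non-decreasing, and $1$-Lipschitz. Under each hypothesis $G_n(x)$ is therefore finite, non-decreasing in $n$, and non-increasing in $x$.

\begin{lemma}\label{l:mod}
Let $N\in\iN$ and $v\in B$.
\begin{enumerate}[(i)]
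\item If $N(z)\geq x>0$, then $\frac12(N(z+v)+N(z-v))\leq N(z)+x\sigma_N(v/x)$.
\item We have $\sigma_N(v)\geq\min\{\|v\|,1\}^2/(9K^2)$.
\item If $0<t\leq1$ and $y>0$, then $\rho_N(y)\leq18K^2(1+y^2/t^2)\rho_N(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity (i) holds for $x=N(z)$, and the right hand side does not decrease when $x$ decreases.

In (ii) we may assume $0<\|v\|\leq1$. As $\dim B\geq2$, there is a line parallel to $v$ which avoids the origin. Normalizing a point of least $N$-norm on it, we obtain $z$ with $N(z)=1$ and $N(z+yv)\geq1$ for all $y\in\R$. Let $k=\lceil2/N(v)\rceil\leq3/N(v)$. By (i) and Fact~\ref{f:second},
\[2\leq kN(v)\leq\tfrac12(N(z+kv)+N(z-kv))\leq1+k^2\sigma_N(v).\]
Hence $\sigma_N(v)\geq N(v)^2/9$, which gives (ii).

For (iii) first let $\|v\|\leq y\leq1/2$, $N(z)=1$, and $k=\lceil y/t\rceil$. The points $z+jv/(2k)$ with $|j|\leq2k$ have $N$-norm at least $1/2$. Part (i) with $x=1/2$ and Fact~\ref{f:second} yield
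\[\sigma_N(v)\leq(2k)^2\cdot\tfrac12\sigma_N(v/k)\leq4(1+y^2/t^2)\rho_N(t).\]
If $y>1/2$, then $\rho_N(y)\leq y\leq2y^2\leq18K^2(y/t)^2\rho_N(t)$ by (ii).
\end{proof}

The next lemma turns a convex function into a norm and preserves its smoothness in each direction separately. The formula for the norm is modelled on the Amemiya norm of an Orlicz space.

\begin{lemma}\label{l:norm}
Let $u\colon B\to\R$ be convex, even, and $1$-Lipschitz, with $\|z\|\leq u(z)\leq\|z\|+1$. Then there is an $N\in\iN$ with the following property. If $0<\|v\|\leq1$ and
\begin{equation}\label{eq:u}
\tfrac12(u(z+v)+u(z-v))\leq u(z)+\lambda\quad\text{for all }z\in B,
\end{equation}
then $\sigma_N(v)\leq41\lambda$.
\end{lemma}

\begin{proof}
Define
\[N(z)=\frac18\inf_{t>0}\,t\left(4+u(z/t)^2\right).\]
The expression under the infimum is jointly convex and positively homogeneous in $(z,t)$, so $N$ is sublinear, and it is clearly even. The expression is at least $4t+\|z\|^2/t\geq4\|z\|$, and at $t=\|z\|$ it is at most $8\|z\|$. Thus $N$ is a norm with $N\leq\|\cdot\|\leq2N$.

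Assume \eqref{eq:u}. Fact~\ref{f:second} with $k=\lceil2/\|v\|\rceil\leq 3/\|v\|$ gives $2\leq u(kv)\leq1+k^2\lambda$, so $\|v\|^2\leq9\lambda$.

Now let $N(z)=1$. The infimum is attained at some $t>0$, and we put $w=z/t$. From $t(4+u(w)^2)=8$ we get $tu(w)\leq2$ and $1/t\leq\|z\|^2/t\leq8$. Let $d_\pm=u(w\pm v/t)-u(w)$. Then $|d_\pm|\leq\|v\|/t$. By convexity and Fact~\ref{f:second},
\[d_++d_-\leq u(w+8v)+u(w-8v)-2u(w)\leq128\lambda.\]
Using the same $t$ in the definition of $N(z\pm v)$, we obtain
\begin{align*}
\frac{N(z+v)+N(z-v)}2-1&\leq\frac t8\left(u(w)(d_++d_-)+\frac{d_+^2+d_-^2}2\right)\\
&\leq32\lambda+\|v\|^2\leq41\lambda.\qedhere
\end{align*}
\end{proof}

\begin{definition}
Let $D\subset B$. Take a finite rooted tree in which each inner vertex has two children, marked $+1$ and $-1$, and carries a label from $D$. The tree consisting of a single leaf is allowed. Move from the root to a leaf according to independent random signs $\zeta_1,\zeta_2,\dots$, and let $v_1,\dots,v_\tau$ be the labels met on the way. Thus $v_i$ is known before $\zeta_i$ is drawn. We call this process a \emph{$D$-walk}. We also allow the tree to be chosen at the start, at random from a finite list. The endpoint of the walk and its cost with respect to $\phi\colon D\to[0,\infty)$ are
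\[W=\sum_{i=1}^\tau\zeta_iv_i\quad\text{and}\quad\cost(\phi)=\E\sum_{i=1}^\tau\phi(v_i).\]
\end{definition}

\begin{lemma}\label{l:alt}
Let $0<\eta\leq1/3$ and $D\subset\{v:0<\|v\|\leq\eta\}$, and let $\phi_0,\dots,\phi_k\colon D\to[0,\infty)$. At least one of the following holds.
\begin{enumerate}[(a)]
\item Some $D$-walk satisfies $\P(\|W\|>\eta)\geq1/2$ and $\cost(\phi_j)\leq1$ for all $j$.
\item There are $N\in\iN$ and $\lambda_j\geq0$ with $\sum_j\lambda_j\leq1$ such that
\[\sigma_N(v)\leq82\eta\sum_{j=0}^k\lambda_j\phi_j(v)\quad\text{for all }v\in D.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (a) fails. As the tree may be random, the vectors
\[\big(\P(\|W\|>\eta),\cost(\phi_0),\dots,\cost(\phi_k)\big)\]
form a convex subset of $\R^{k+2}$. It avoids the open convex set of points $(y,c_0,\dots,c_k)$ with $y>1/2$ and $c_j<1$ for all $j$. Separating the two sets, we find $\alpha,\lambda_0,\dots,\lambda_k\geq0$, not all zero, such that every walk satisfies
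\[\alpha\left(\P(\|W\|>\eta)-\tfrac12\right)\leq\sum_j\lambda_j(\cost(\phi_j)-1).\]
The walk without steps shows that $\sum_j\lambda_j\leq\alpha/2$. So $\alpha>0$, and we may assume $\alpha=2$. Then $\sum_j\lambda_j\leq1$, and with $\phi=\sum_j\lambda_j\phi_j$ every walk satisfies
\begin{equation}\label{eq:exit}
2\P(\|W\|>\eta)\leq1+\cost(\phi).
\end{equation}

Consider an arbitrary walk. Regard time $0$ as cut number $0$, and make a new cut whenever the displacement since the previous cut has norm greater than $\eta$. Let $Q$ be the number of new cuts, a bounded random variable. On $\{Q\geq l\}$, given the history up to cut $l$, the piece which lasts until the next cut or the end is again a $D$-walk. Its endpoint has norm greater than $\eta$ exactly if $Q\geq l+1$. We apply \eqref{eq:exit} to this piece, take expectations over $\{Q\geq l\}$, and sum over $l\geq0$. This gives $2\E Q\leq1+\E Q+\cost(\phi)$, that is, $\E Q\leq1+\cost(\phi)$. The displacement between consecutive cuts has norm at most $2\eta$, and the one after the last cut has norm at most $\eta$. Therefore
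\begin{equation}\label{eq:EW}
\E\|W\|\leq\eta+2\eta\E Q\leq1+2\eta\cost(\phi).
\end{equation}

Define
\[u(z)=\sup\big(\E\|z+W\|-2\eta\cost(\phi)\big),\]
where the supremum is over all $D$-walks. The walk without steps and \eqref{eq:EW} show that $\|z\|\leq u(z)\leq\|z\|+1$. Clearly $u$ is convex and $1$-Lipschitz. It is even, because exchanging the two subtrees below each vertex replaces the law of $W$ by that of $-W$ and keeps the cost. Let $v\in D$, and join almost optimal trees for $z+v$ and $z-v$ below a new root labelled $v$. We obtain
\[\tfrac12(u(z+v)+u(z-v))\leq u(z)+2\eta\phi(v).\]
Now Lemma~\ref{l:norm} gives (b).
\end{proof}

A cost controls only a sum over all steps. Starting the walk at a random time converts it into a bound for each single step.

\begin{lemma}\label{l:shift}
Let $\eta=1/2000$, $n\geq1$, $0<\theta\leq1$, and $D\subset\{v:0<\|v\|\leq\eta\}$. Let $\psi_1,\dots,\psi_k\colon D\cup\{0\}\to[0,\infty)$ vanish at $0$. At least one of the following holds.
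\begin{enumerate}[(a)]
\item There are a filtration, adapted random signs $\zeta_i$ independent of $\iF_{i-1}$, and $\iF_{i-1}$-measurable vectors $V_i\in D\cup\{0\}$, $1\leq i\leq n$, such that $\E\psi_j(V_i)\leq1$ for all $i,j$, and
\[\P\Big(\Big\|\sum_{i=1}^n\zeta_iV_i\Big\|>\eta\Big)\geq\frac\theta4.\]
\item There are $N\in\iN$ and $\lambda_j\geq0$ with $\sum_j\lambda_j\leq1$ such that
\[n\sigma_N(v)\leq\frac12+\frac\theta2\sum_{j=1}^k\lambda_j\psi_j(v)\quad\text{for all }v\in D.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:alt} with $\phi_0\equiv8/n$ and $\phi_j=2\theta\psi_j/n$ for $j\geq1$. As $8\cdot82\eta<1/2$, its second case gives (b).

In its first case $\E\tau\leq n/8$, so $\P(\tau>n/2)\leq1/4$. Stop the walk after at most $\lfloor n/2\rfloor$ steps. The costs do not increase, and now $\P(\|W\|>\eta)\geq1/4$. Let $J$ be uniform on $\{0,\dots,\lceil n/2\rceil\}$ and let $A$ be an event of probability $\theta$. We take $J$, $A$, the tree, and the signs $\zeta_1,\dots,\zeta_n$ to be independent, and let the first three generate $\iF_0$. On $A$ run the walk with the signs $\zeta_{J+1},\zeta_{J+2},\dots$, and put $V_{J+l}=v_l$ for $1\leq l\leq\tau$. In all other cases let $V_i=0$. The required probability is at least $\theta/4$. Since $J$ takes each value with probability at most $2/n$, we have $\E\psi_j(V_i)\leq(2\theta/n)\cost(\psi_j)=\cost(\phi_j)\leq1$.
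\end{proof}

\section{Tail probabilities}\label{s:tail}

In this section we establish Theorem~\ref{t:tail}.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t:tail}\,(ii)]
Replacing $\Phi(t)$, $\xi$, and $X$ by $\Phi(tx)$, $\xi/x$, and $X/x$, we may assume $x=1$. Let $\eta=1/2000$ and $\theta=\min\{G_n(1),1\}$, and fix a unit vector $e\in B$. We need $\P(\|S_n\|>\eta/2)\geq\theta/32$, so we may assume $\theta>0$.

First consider (UM). Apply Lemma~\ref{l:shift} with $D=\{v:0<\|v\|\leq\eta\}$ and the single function $\psi_1(v)=\Phi(\|v\|)$. In case (a) we take $X_i=\zeta_iV_i$. In case (b) we have $h_n(\rho_N(t))/\Phi(t)\leq\theta/2$ for $t\leq\eta$. For $t>\eta$ this ratio is at most $2n/\Phi(\eta)$. As $G_n(1)\geq\theta$, it follows that $2n/\Phi(\eta)\geq\theta$. Let the $X_i$ be i.i.d., equal to each of $\pm\eta e$ with probability $\theta/(4n)$, and zero otherwise. Then $\E\Phi(\|X_i\|)\leq1$, and Fact~\ref{f:sym}\,(ii) applies.

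We treat (WMD) and (ID) together. Let $Z$ denote $\xi$ in the first case and $X$ in the second. If $\P(\xi>\eta)\geq\theta/(8n)$, we apply Fact~\ref{f:sym}\,(ii) to independent copies of $\zeta\xi e$ or of $X$, where $\zeta$ is a random sign independent of $\xi$. So assume $\P(\xi>\eta)<\theta/(8n)$.

Put $\delta=\eta/(2n)$. By separability there are disjoint Borel sets $A_1,\dots,A_k$ of diameter at most $\delta$, contained in $(0,\eta]$ or in $\{v:0<\|v\|\leq\eta\}$ respectively, such that $p_j=\P(Z\in A_j)>0$ and
\[\P\Big(Z\neq0,\ Z\notin\bigcup_jA_j\Big)<\frac\theta{8n}.\]
Pick $z_j\in A_j$. Let $D_j=\{v:\|v\|=z_j\}$ under (WMD), and $D_j=\{z_j\}$ under (ID). These sets are disjoint. Apply Lemma~\ref{l:shift} with $D=\bigcup_jD_j$ and $\psi_j(v)=I(v\in D_j)/p_j$.

Suppose that (b) holds. The functions $\rho_N$ and $\sigma_N$ are $1$-Lipschitz and $n\delta\leq1/2$. Hence, for this norm, the integrand in the definition of $G_n(1)$ is at most $\theta\lambda_j/(2p_j)$ on $\{Z\in A_j\}$. It vanishes on $\{Z=0\}$ and never exceeds $2n$. Thus $G_n(1)\leq\theta/2+\theta/4<\theta$, a contradiction.

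So (a) holds, and $p_{ij}=\P(V_i\in D_j)\leq p_j$. Let $\nu$ be the law of $Z$ and let $\nu_j=\nu(\,\cdot\,|\,A_j)$. The measure $\nu-\sum_jp_{ij}\nu_j$ is non-negative, with mass $\P(V_i=0)$. Using new independent variables, draw $Z_i$ from $\nu_j$ if $V_i\in D_j$, and from the normalization of $\nu-\sum_jp_{ij}\nu_j$ if $V_i=0$. Then $Z_i$ has law $\nu$. Under (ID) let $U_i=Z_i$. Under (WMD) let $U_i=Z_iV_i/\|V_i\|$ if $V_i\neq0$, and $U_i=Z_ie$ otherwise. With further independent random signs $\zeta_i'$ define
\[X_i=\zeta_iU_iI(V_i\neq0)+\zeta_i'U_iI(V_i=0).\]
Add the variables used in the draws to $\iF_0$, and add $\zeta_i'$ to $\iF_i$. Then $X_i$ is the $\iF_{i-1}$-measurable vector $U_i$ multiplied by a random sign independent of $\iF_{i-1}$. So $\{X_i\}$ is an MDS of symmetric vectors with the required laws.

If $V_i\neq0$, then $\|U_i-V_i\|\leq\delta$. Hence $\sum_i\zeta_iU_iI(V_i\neq0)$ has norm greater than $\eta/2$ with probability at least $\theta/4$. Conditioning on everything except the signs $\zeta_i'$ and using Fact~\ref{f:sym}\,(i), we get $\P(\|S_n\|>\eta/2)\geq\theta/8$.
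\end{proof}

\subsection{The upper bounds}

\begin{lemma}\label{l:path}
Let $X_1,\dots,X_n$ be an MDS, $N\in\iN$, and $\delta>0$. There is a real MDS $Y_1,\dots,Y_n$ for the same filtration such that $|Y_i|\leq\|X_i\|$ and, at each sample point, for all $x>0$,
\[\frac{M_n}K\leq2x+\delta+2M_n^Y+2x\sum_{i=1}^n\sigma_N(X_i/x).\]
\end{lemma}

\begin{proof}
By separability $N$ is the supremum of a sequence of linear functionals $\ell$ with $|\ell|\leq N$. Let $\ell_i$ be the first of them with $\ell_i(S_{i-1})\geq N(S_{i-1})-\delta/n$, and put $Y_i=\ell_i(X_i)$. The choice of $\ell_i$ is $\iF_{i-1}$-measurable, so $\{Y_i\}$ is an MDS. We have $N(S_{i-1}-X_i)\geq N(S_{i-1})-\delta/n-Y_i$. If $N(S_{i-1})\geq x$, then Lemma~\ref{l:mod}\,(i) gives
\begin{equation}\label{eq:step}
N(S_i)\leq N(S_{i-1})+Y_i+\delta/n+2x\sigma_N(X_i/x).
\end{equation}
Given $1\leq k\leq n$, let $j$ be the largest index with $0\leq j<k$ and $N(S_j)<x$. By \eqref{eq:basic},
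\[N(S_{j+1})\leq x+N(X_{j+1})\leq2x+x\sigma_N(X_{j+1}/x).\]
Add \eqref{eq:step} for $j+2\leq i\leq k$, and use $\|S_k\|\leq KN(S_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}\,(i)]
Let $N\in\iN$ and apply Lemma~\ref{l:path} with $\delta=x$. If $M_n>9Kx$, then $M_n^Y>x$ or $\sum_i\sigma_N(X_i/x)>2$. In the latter case
\[\frac1n\sum_{i=1}^nh_n(\sigma_N(X_i/x))\geq\sum_{i=1}^n\min\{\sigma_N(X_i/x),2\}-1\geq1.\]
So Markov's inequality yields
\begin{equation}\label{eq:upper}
\P(M_n>9Kx)\leq\P(M_n^Y>x)+\frac1n\sum_{i=1}^n\E h_n(\sigma_N(X_i/x)).
\end{equation}
The function $h_n\circ\rho_N$ is continuous, non-decreasing, and zero at $0$. Therefore each of the three hypotheses implies
\begin{equation}\label{eq:LG}
\inf_{N\in\iN}\frac1n\sum_{i=1}^n\E h_n(\sigma_N(X_i/x))\leq LG_n(x).
\end{equation}
If $L=1$, then $|Y_i|\leq\|X_i\|$ gives $\P(M_n^Y>x)\leq R_n(x)$ for every choice of $N$, and the claim follows.
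\end{proof}

Next we estimate the real term. Put $F(t)=1/\Phi(t)$ under (UM), and $F(t)=\P(\xi>t)$ otherwise. Then $F$ is non-increasing, and in all three cases
\begin{equation}\label{eq:F}
\frac1n\sum_{i=1}^n\P(\|X_i\|>t)\leq LF(t).
\end{equation}

\begin{lemma}\label{l:real}
Let $m\geq2$, $n\geq25K^2$, $x>0$, and $b=5Kx/\sqrt n$. Then
\begin{equation}\label{eq:FG}
F(b)\leq G_n(x)\quad\text{and}\quad nF(x)\leq18K^2G_n(x).
\end{equation}
Every MDS satisfying the hypothesis has
\[\P(M_n>9Kx)\leq C\big(LG_n(x)+P_n(x)+Q_n(x)\big),\]
where $C$ depends only on $m$ and $K$, and
\begin{align*}
P_n(x)&=\frac1n\sum_{i=1}^n\E\big((\|X_i\|/b)^mI(\|X_i\|\leq b)\big),\\
Q_n(x)&=\frac1x\sum_{i=1}^n\E\big(\|X_i\|I(\|X_i\|>x)\big).
\end{align*}
Under \textup{(UM)} we also have $Q_n(x)\leq18K^2LG_n(x)$.
\end{lemma}

\begin{proof}
Note that $b\leq x$. If $\|v\|\geq b$, then $n\min\{\|v\|/x,1\}^2/(9K^2)>2$. Hence Lemma~\ref{l:mod}\,(ii) gives, for all $N\in\iN$,
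\begin{equation}\label{eq:hlow}
h_n(\sigma_N(v/x))\geq\frac{n}{18K^2}\min\{\|v\|/x,1\}^2\geq1\quad\text{if }\|v\|\geq b.
\end{equation}
This proves \eqref{eq:FG}; under (UM) take $t=b/x$ and $t=1$ in the supremum.

Split the variable $Y_i$ of \eqref{eq:upper} into three parts, according to whether $\|X_i\|$ lies in $[0,b]$, $(b,x]$, or $(x,\infty)$. Subtract from each part its conditional expectation given $\iF_{i-1}$. We obtain three martingale difference sequences with sum $\{Y_i\}$. Use Markov's inequality at the level $x/3$, together with Fact~\ref{f:DB} for the exponents $m$ and $2$ for the first two sequences, and the triangle inequality for the third. This shows that
\[\P(M_n^Y>x)\lesssim P_n(x)+\frac1{x^2}\sum_{i=1}^n\E\big(\|X_i\|^2I(b<\|X_i\|\leq x)\big)+Q_n(x),\]
with a constant depending only on $m$. By \eqref{eq:hlow} and \eqref{eq:LG} the middle term is at most $18K^2LG_n(x)$. Insert this into \eqref{eq:upper} and take the infimum over $N$.

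Finally, under (UM) we have $t/x\leq\Phi(t)/\Phi(x)$ for $t>x$. So $Q_n(x)\leq LnF(x)$, and \eqref{eq:FG} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tail}\,(iii)]
For $t\leq b$ we have $(t/b)^m\leq\Phi(t)/\Phi(b)$. If $L=1$, this gives $P_n(x)\leq F(b)\leq G_n(x)$. So Lemma~\ref{l:real} yields $T_n(9Kx)\lesssim G_n(x)$. Moreover, $G_n(x/\lambda)\leq\lambda^mG_n(x)$ for $\lambda\geq1$. This removes the factor $9K$ here and the factor $4000$ in (ii), at the price of constants depending on $m$ and $K$.
\end{proof}

\section{The Baum--Katz series}\label{s:BK}

We now sum the above estimates over $n$. Put $\beta=p/r-1\geq0$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Clearly (i) implies (ii). If $p=r$, then \eqref{M} gives $\sum_k\P(M_{2^k}>\eps2^{k/r})<\infty$ for all $\eps>0$, so (i) implies (iv) by the Borel--Cantelli lemma.

Next we show that (iii) implies (i). Fix an MDS satisfying the hypothesis, let $\eps>0$, and put $x_n=\eps n^{1/r}$. Let $\alpha=1/r-1/2>0$ and choose $m\geq2$ with $m>(\beta+1)/\alpha$. By Lemma~\ref{l:real} it suffices to prove
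\begin{equation}\label{eq:PQ}
\sum_nn^{\beta-1}Q_n(x_n)<\infty\quad\text{and}\quad\sum_nn^{\beta-1}P_n(x_n)<\infty.
\end{equation}

Under (UM) the first series converges by the last claim of Lemma~\ref{l:real}. In the other two cases (iii) and \eqref{eq:FG} give $\sum_nn^{p/r-1}\P(\xi>x_n)<\infty$, so $\E\xi^p<\infty$. We also have $Q_n(x)\leq(Ln/x)\E(\xi I(\xi>x))$. Hence
\[\sum_nn^{\beta-1}Q_n(x_n)\lesssim\E\Big(\xi\sum_{n<(\xi/\eps)^r}n^{(p-1)/r-1}\Big).\]
The right hand side is $\lesssim\E\xi^p$ if $p>1$, and $\lesssim1+\E(\xi\log^+\xi)$ if $p=1$. So it is finite.

For the second series let $H(w)=\min\{1,LF(5K\eps w^\alpha)\}$ for $w>0$. This function is non-increasing, and $\sum_nn^{\beta-1}H(n)<\infty$ by (iii) and \eqref{eq:FG}. By \eqref{eq:F},
\[P_n(x_n)\leq\int_0^1my^{m-1}H(y^{1/\alpha}n)\,\mathrm dy.\]
Let $k=\lceil y^{-1/\alpha}\rceil$. Grouping the indices $n$ according to $j=\lfloor n/k\rfloor$, we get
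\[\sum_{n\geq1}n^{\beta-1}H(y^{1/\alpha}n)\lesssim k^{\beta+1}+k^\beta\sum_{j\geq1}j^{\beta-1}H(j)\lesssim y^{-(\beta+1)/\alpha}.\]
By the choice of $m$ this is integrable against $y^{m-1}$ on $(0,1)$. Thus \eqref{eq:PQ} holds, and (i) follows.

Finally, assume that the series in (iii) diverges for some $\eps>0$. We show that (ii) fails, and that (iv) fails if $p=r$. For $k\geq0$ let $y_k=\eps2^{(k-1)/r}$ and $\theta_k=\min\{G_{2^k}(y_k),1\}$. If $2^{k-1}<n\leq2^k$, then $G_n(\eps n^{1/r})\leq G_{2^k}(y_k)<\infty$. Since $\beta\geq0$, it follows that
\begin{equation}\label{eq:div}
\sum_k2^{k\beta}\theta_k=\infty.
\end{equation}
On the block $2^k\leq i<2^{k+1}$ place the MDS given by Theorem~\ref{t:tail}\,(ii) for $n=2^k$ and $x=y_k$, multiplied by one independent random sign. Let different blocks be independent. We obtain an infinite MDS satisfying the hypothesis. Its block sums $Z_k$ are independent and symmetric, and $\P(\|Z_k\|>y_k/4000)\geq\theta_k/32$.

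Let $\eps'=8^{-1/r}\eps/4000$. For $2^{k+1}\leq n<2^{k+2}$ the vectors $Z_k$ and $S_n-Z_k$ are independent, so Fact~\ref{f:sym}\,(i) gives
\[\P(\|S_n\|>\eps'n^{1/r})\geq\P(\|S_n\|>y_k/4000)\geq\theta_k/64.\]
Together with \eqref{eq:div} this shows that \eqref{S} fails. If $p=r$, then $\sum_k\theta_k=\infty$. By the second Borel--Cantelli lemma, almost surely $\|Z_k\|>y_k/4000$ for infinitely many $k$, so $n^{-1/r}S_n$ does not tend to $0$.
\end{proof}

\section{Critical exponents and the geometry of the space}\label{s:geo}

It remains to deduce Theorem~\ref{t:exp} and Corollaries~\ref{c:gamma}--\ref{c:El}. Throughout this section $s=s(B)$.

\subsection{The sequence $\gamma_n$}
Real random signs and the triangle inequality show that $\sqrt n\leq\gamma_n\leq n$. Appending zeros shows that $\gamma_n$ is non-decreasing. Grouping the steps into blocks gives $\gamma_{kn}\leq\gamma_k\gamma_n$.

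\begin{lemma}\label{l:gamma}
There is a constant $C_K\geq1$, depending only on $K$, such that for $n>18K^2$
\begin{enumerate}[(i)]
\item $\rho_N(1/(C_K\gamma_n))\leq1/n$ for some $N\in\iN$,
\item $\rho_N(C_K/\gamma_n)\geq2/n$ for every $N\in\iN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\rho_N(1/x)\geq2/n$ for all $N\in\iN$. Then $G_n(x)\geq1$ under (WMD) with $\xi\equiv1$, so Theorem~\ref{t:tail}\,(ii) gives $\gamma_n\geq x/(4000\sqrt{32})$. Hence for $x=24000\gamma_n$ some $N$ has $\rho_N(1/x)<2/n$. By convexity $\rho_N(1/(2x))\leq1/n$, which proves (i).

For (ii) suppose that $\rho_N(t)<2/n$ for some $t>0$. Lemma~\ref{l:mod}\,(ii) shows that $t<1$ and $\sqrt n\leq5K/t$. Take a square integrable MDS and let $A=(\frac1n\sum_i\|X_i\|^2)^{1/2}$. At a sample point with $A>0$ put $x=A/t$. By Lemma~\ref{l:mod}\,(iii),
\[\sum_{i=1}^n\sigma_N(X_i/x)\leq\frac{36K^2}n\sum_{i=1}^n\left(1+\frac{\|X_i\|^2}{A^2}\right)=72K^2.\]
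So Lemma~\ref{l:path} gives $M_n\lesssim\delta+M_n^Y+A/t$, and this is trivial where $A=0$. Fact~\ref{f:DB} yields $\E(M_n^Y)^2\leq4n\E A^2$. Taking second moments and letting $\delta\to0$, we get $\gamma_n\leq C/t$ with $C$ depending only on $K$. Thus (ii) holds whenever $C_K>C$.
\end{proof}

For $n>18K^2$ part (ii) implies
\begin{align}
G_n(x)&\geq1/\Phi(C_Kx/\gamma_n)&&\text{under (UM)},\label{eq:Gum}\\
G_n(x)&\geq1\quad\text{for }x\leq\gamma_n/C_K&&\text{under (WMD) with }\xi\equiv1.\label{eq:Gone}
\end{align}

The next lemma provides one norm which is smooth at many scales.

\begin{lemma}\label{l:merge}
Let $1\leq a\leq2$ and assume $\gamma_n\leq C_0n^{1/a}$ for all $n$. Let $\phi\colon(0,1]\to(0,\infty)$ be non-decreasing with
\[\Sigma=\sum_{j\geq1}2^{-j}\phi(2^{-j})^{-1/a}<\infty.\]
Then some $N\in\iN$ satisfies $\rho_N(t)\leq21(65C_0\Sigma)^a\phi(t)$ for $0<t\leq1/4$.
\end{lemma}

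\begin{proof}
Let $A=(65C_0\Sigma)^a$. Apply Lemma~\ref{l:alt} with $\eta=1/4$, $D=\{v:0<\|v\|\leq1/4\}$, and the single function $A\phi(\|v\|)$. It is enough to exclude case (a).

Take a walk of cost at most $1$. Let $W_j$ be the sum of its steps with $2^{-j}<\|v_i\|\leq2^{1-j}$, and let $\tau_j$ be their number. Then $\E\tau_j\leq1/(A\phi(2^{-j}))$. We claim that
\begin{equation}\label{eq:Wj}
\E\|W_j\|\leq2^{1-j}\cdot4C_0(\E\tau_j)^{1/a}.
\end{equation}
If $\E\tau_j\leq1$, this follows from the triangle inequality, as $C_0\geq\gamma_1=1$. Otherwise let $k=\lceil\E\tau_j\rceil\leq2\E\tau_j$. Each label is known before its sign is drawn. So the steps of $W_j$, listed in order and followed by zeros, form an MDS, and whether $\tau_j>l$ is known before the sign of step $l+1$ of this list is drawn. Dividing the list into blocks of length $k$, and conditioning on each block being non-empty, we get
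\[\E\|W_j\|\leq2^{1-j}\gamma_k\sum_{l\geq0}\P(\tau_j>lk)\leq2^{1-j}\cdot2\gamma_k.\]
This proves \eqref{eq:Wj}. Summing over $j$ gives $\E\|W\|\leq8C_0A^{-1/a}\Sigma<1/8$. Hence $\P(\|W\|>1/4)<1/2$.
\end{proof}

As a consequence we have
\begin{equation}\label{eq:glow}
\gamma_n\geq n^{1/s}\quad\text{for all }n.
\end{equation}
Indeed, otherwise $\gamma_k=k^{1/a}$ for some $k\geq2$ and $s<a\leq2$. Submultiplicativity and monotonicity give $\gamma_n=O(n^{1/a})$. For $s<a'<a$, Lemma~\ref{l:merge} with $\phi(t)=t^{a'}$ shows that $B$ is $a'$-smoothable, contrary to the definition of $s$.

\subsection{The critical exponent}
We need one elementary lemma about \eqref{D}.

\begin{lemma}\label{l:dini}
Let $b_n\geq0$. If $\sum_nb_n/(nf(n^{1/r}))<\infty$ for every $f$ satisfying \eqref{D}, then $\sum_{n\leq2^k}b_n/n=O(k)$.
\end{lemma}

\begin{proof}
Otherwise there are positive integers $k_1<k_2<\dots$ with $\sum_{n\leq2^{k_j}}b_n/n\geq2^jk_j$. Define $f$ by
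\[\frac1{f(t)}=\sum_{j\geq1}\frac{I(t\leq2^{k_j/r})}{2^jk_j}.\]
Then $f$ is positive, finite, and non-decreasing, and $\sum_n1/f(2^n)\leq1/r$. However, each $j$ contributes at least $1$ to $\sum_nb_n/(nf(n^{1/r}))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
First let $r\geq s$, and consider (WMD) with $\xi\equiv1$. By \eqref{eq:glow} and \eqref{eq:Gone} we have $G_n(n^{1/r}/C_K)\geq1$ for large $n$. So condition (iii) of Theorem~\ref{t:main} fails, and the MDS constructed in Section~\ref{s:BK} has $\|X_n\|=1$ and violates \eqref{S}. From now on let $r<s$.

We begin with the sufficiency statements. For $1\leq a\leq2$ with $a>r$ put $q_a=\max\{p,a(p-r)/(a-r)\}$ and $\kappa=\max\{1,q_a/a\}$. If $p\leq a$, then $q_a=p$. If $p>a$, then $q_a>p$ and $q_a(1/r-1/a)=p/r-1$. In both cases $\kappa=(q_a-p)/r+1$. Suppose that for some $c>0$ and all large $n$ there is an $N\in\iN$ with
\begin{equation}\label{eq:good}
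h_n(\rho_N(t))\lesssim n^\kappa t^{q_a}I(t>cn^{-1/a})\quad\text{for all }t>0,
\end{equation}
where the constant does not depend on $n$. Then for $\Phi(t)=t^{q_a}f(t)$ we have
\[n^{p/r-2}G_n(\eps n^{1/r})\lesssim\frac1{nf(c\eps n^{1/r-1/a})}.\]
By Fact~\ref{f:cond} and Theorem~\ref{t:main}, hypothesis (UM) with this $\Phi$ implies \eqref{M} whenever $f$ satisfies \eqref{D}.

Let $B$ be $a$-smoothable. As Theorem~\ref{t:main} holds for every $K\geq2$, we may assume that some $N\in\iN$ has $\rho_N(t)\lesssim t^a$. Then, for some $c>0$,
\begin{equation}\label{eq:smooth}
h_n(\rho_N(t))\lesssim n\min\{t,1\}^aI(t>cn^{-1/a}),
\end{equation}
and this implies \eqref{eq:good}. Given $q'>q$, we can choose such an $a\leq s$ with $a>r$ and $q_a<q'$. Taking $f(t)=\max\{1,t\}^{q'-q_a}$ proves (i). Choosing $p<a<s$ shows that \eqref{D} is exact if $p<s$. Choosing $a=s$ shows that it is exact if $p=s$ and $B$ is $s$-smoothable.

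Now let $p>s$ and $\gamma_n=O(n^{1/s})$. Apply Lemma~\ref{l:merge} with $a=s$ and
\[\phi(t)=\frac1n\max\{1,(tn^{1/s})^q\}.\]
With $y_j=2^{-j}n^{1/s}$ we have $\Sigma=\sum_j\min\{y_j,y_j^{1-q/s}\}$. This is bounded in $n$, because $q>s$. So for each $n$ there is an $N\in\iN$ with $\rho_N(t)\leq C_1\phi(t)$ for $t\leq1/4$, where $C_1\geq1$ does not depend on $n$. If $n\geq16$, convexity gives $\rho_N(t)\leq1/n$ for $t\leq n^{-1/s}/C_1$. For $t>1/4$ we use $h_n\leq2n\leq2n^{q/s}$. Thus \eqref{eq:good} holds with $a=s$, and \eqref{D} is exact.

We turn to the necessity statements. Let $\Phi(t)=t^qf(t)$ and let $n$ be large. If $p\leq s$, then $q=p$, and \eqref{eq:FG} gives $n^{p/r-2}G_n(n^{1/r})\gtrsim1/(nf(n^{1/r}))$. If $p>s$, then \eqref{eq:Gum} gives
\begin{equation}\label{eq:bn}
n^{p/r-2}G_n(n^{1/r})\gtrsim\frac{b_n}{nf(n^{1/r})},\quad\text{where }b_n=\left(\frac{\gamma_n}{n^{1/s}}\right)^q,
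\end{equation}
and $b_n\geq1$ by \eqref{eq:glow}. In both cases (ii) follows from Fact~\ref{f:cond} and Theorem~\ref{t:main}.

Assume that $p>s$ and \eqref{D} is exact. Theorem~\ref{t:main}, \eqref{eq:bn}, and Lemma~\ref{l:dini} give $\sum_{n\leq2^k}b_n/n=O(k)$. For $2^j\leq n<2^{j+1}$ we have $b_n\geq2^{-q/s}b_{2^j}$. So there is a constant $A$ with $\sum_{j=0}^kb_{2^j}\leq A(k+1)$ for all $k$. Hence for each $k$ some $0\leq j\leq k$ satisfies $b_{2^j}+b_{2^{k-j}}\leq2A$. By submultiplicativity $b_{2^k}\leq b_{2^j}b_{2^{k-j}}\leq A^2$. Therefore $\gamma_n=O(n^{1/s})$.

Finally, assume that $p=s$ and \eqref{D} is exact. Let
\[A_n=\inf_{N\in\iN}\ \sup_{0<t\leq1}\frac{(\rho_N(t)-1/n)^+}{t^s}.\]
Since $\rho_N(t)\leq1$ for $t\leq1$, we have $G_n(x)\geq nA_n/(x^sf(x))$. Theorem~\ref{t:main} and Lemma~\ref{l:dini} give $\sum_{n\leq2^k}A_n/n=O(k)$. The sequence $A_n$ is non-decreasing, so it is bounded. Thus there are a constant $A$ and norms $N_n\in\iN$ with $\rho_{N_n}(t)\leq At^s+1/n$ for $t\leq1$. These norms are $1$-Lipschitz and $B$ is separable, so a subsequence converges pointwise to some $N\in\iN$. If $N(z)=1$, then $z/N_n(z)\to z$ along this subsequence. Passing to the limit, we get $\rho_N(t)\leq At^s$ for $t\leq1$. So $B$ is $s$-smoothable.
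\end{proof}

\begin{remark}\label{r:ex}
For each $1<s\leq2$ there is a space of index $s$ in which \eqref{D} is not exact for any $r<s\leq p$. Let $1<s_j<s$ with $s_j\nearrow s$, choose $n_j$ with $n_j^{1/s_j-1/s}\to\infty$, and let $B$ be the $\ell_2$-sum of the spaces $\ell_{s_j}^{n_j}$. Let $1<a<s$. After finitely many summands are removed, $B$ embeds into $\ell_2(L_a)$, which is $a$-smoothable, see \cite{F}. So $s(B)\geq s$. On the other hand, the basis vectors with random signs give $\gamma_{n_j}\geq n_j^{1/s_j}$, so $\gamma_n$ is not $O(n^{1/s})$. By Lemma~\ref{l:gamma}\,(ii) the space is not $s$-smoothable. Thus $s(B)=s$, and Theorem~\ref{t:exp}\,(iii) applies.
\end{remark}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:gamma}]
Let $n>18K^2$ and $t_0=1/(C_K\gamma_n)$, and take $N$ from Lemma~\ref{l:gamma}\,(i). By Lemma~\ref{l:mod}\,(iii) we have $h_n(\rho_N(t))\leq36K^2(t/t_0)^2I(t>t_0)$. Since $\Phi(t)/t^2$ is non-decreasing, this and \eqref{eq:Gum} give
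\[\frac1{\Phi(C_Kx/\gamma_n)}\leq G_n(x)\leq\frac{36K^2}{\Phi(x/(C_K\gamma_n))}.\]
Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:wmd}]
Choose $K$ so that some $N\in\iN$ satisfies \eqref{eq:smooth} with $a=s$. By \eqref{eq:glow} and Lemma~\ref{l:gamma}\,(ii) we have $\rho_N(t)\gtrsim\min\{t,1\}^s$ uniformly in $N\in\iN$. So for large $n$ every $N\in\iN$ satisfies the reverse of \eqref{eq:smooth}, with other constants. Hence it is enough to decide, for $c,\eps>0$, whether $\E\Psi(\xi)$ is finite, where
\[\Psi(y)=\sum_{n\geq1}n^{p/r-1}\min\left\{\frac{y}{\eps n^{1/r}},1\right\}^sI\big(y>c\eps n^{1/r-1/s}\big).\]
This function is bounded on bounded sets. As $y\to\infty$, the terms with $n\leq y^r$ contribute an amount of order $y^p$. The other terms contribute an amount of order $y^s\sum n^{(p-s)/r-1}$, where $n$ runs from $y^r$ to a constant multiple of $y^{rs/(s-r)}$. So $\Psi(y)$ has order $y^p$ if $p<s$, order $y^s\log y$ if $p=s$, and order $y^{s(p-r)/(s-r)}$ if $p>s$. Theorem~\ref{t:main} gives the claim.
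\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:El}]
Assume (i). By Theorem~\ref{t:P} we may use \eqref{eq:smooth} with some $a>1$. Under (WMD) with $\xi=\|X_1\|$ it gives
\[\sum_n\frac{G_n(\eps n)}n\lesssim\sum_n\E\min\{\xi/n,1\}^a\lesssim\E\xi<\infty.\]
So (ii) follows from Theorem~\ref{t:main} with $p=r=1$. Clearly (ii) implies (iii).

Now suppose that $B$ is not superreflexive. Then $s=1$, so $\gamma_n=n$ by \eqref{eq:glow}. By \eqref{eq:Gone} and Theorem~\ref{t:tail}\,(ii) there is an $\eps>0$ such that for every large $n$ some MDS of symmetric unit vectors $X_1,\dots,X_n$ has $\P(M_n>9K\eps n)\geq1/32$. Let $\mu_n$ be the average of their laws. By \eqref{eq:upper} and Fact~\ref{f:DB}, for all large $n$ and all $N\in\iN$,
\[\int h_n\big(\sigma_N(v/(\eps n))\big)\,\mathrm d\mu_n(v)\geq\frac1{32}-\frac4{\eps^2n}\geq\frac1{64}.\]
If $\|v\|=1$ and $k\geq1/\eps$, then $h_k(\sigma_N(v/(\eps k)))=(k\sigma_N(v/(\eps k))-1)^+$, which is non-increasing in $k$. Choose large integers $n_j$ with $\log n_j\geq4^j$, and let $X$ have the symmetric law $\sum_{j\geq1}2^{-j}\mu_{n_j}$. Then $\|X\|=1$, and under (ID) we have
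\[G_k(\eps k)\geq2^{-j}/64\quad\text{for }1/\eps\leq k\leq n_j.\]
Hence $\sum_kG_k(\eps k)/k=\infty$. Theorem~\ref{t:main} with $p=r=1$ provides an MDS whose terms all have the law of $X$ and for which the strong law fails. So (iii) does not hold.
\end{proof}

\end{document}
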